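\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Counting Scores Gives the Minimax Rate\\ of Conformal Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction interval is reliable when its chance of covering the next outcome is close to the advertised rate. After a break on a known date, a forecaster can rebuild the interval from the $n$ errors observed since. \citet{li2026} proves that its coverage is then off by order $n^{-1/2}$ for independent errors and by order $n^{-1/2}\log n$ under geometric mixing, and that no method improves the first order. That proof draws on Massart's inequality, the moments of uniform order statistics, a coupling of blocks, a maximal inequality and the inequality of Bretagnolle and Huber. We prove the whole result, with every stated constant, from Chebyshev's inequality, the Cauchy--Schwarz inequality and the uniformity of a rank. All the upper bounds follow from one fact about the number of errors below a level, and the lower bound follows from one change of measure. The simpler argument also removes the logarithm, so $n^{-1/2}$ is the minimax rate over the entire mixing class.
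\end{abstract}

\section{Introduction}
\label{sec:intro}

Someone who acts on tomorrow's forecast wants the range around it to hold tomorrow's outcome with a promised probability, say 90\%, called the nominal coverage. Split conformal prediction takes the half width of that range to be a quantile of earlier absolute errors, called scores. A change of market rules can make the earlier scores useless overnight. When the date of the change is public, the natural response is to discard them and take the quantile of the new scores alone. The user then needs to know how many new scores it takes before the interval can be trusted.

\citet{li2026} calls this method the restarted quantile and answers the question through the reliability gap, the expected distance between the interval's coverage and nominal coverage. The main result of that paper, its Theorems~1 and~3 together with their Corollary~1, is that this gap falls at the minimax rate $n^{-1/2}$ after $n$ independent scores, and at that rate times $\log n$ after $n$ geometrically mixing scores. The proof for mixing scores controls the largest error of the empirical distribution function over all thresholds, which takes blocks, a coupling and a grid. The proof of the lower bound passes through two quantiles, a divergence and a testing inequality, and it treats two ranges of $n$ separately.

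We give a proof that needs none of these. The distance between two coverages is the length of the interval between them, so its expectation can be computed one level at a time, and at a single level the question is only how many scores lie below it. Table~\ref{tab:tools} sets the two proofs side by side.

\begin{enumerate}
\item \textbf{One counting fact for the upper bounds.} Theorem~\ref{thm:upper} in Section~\ref{sec:rate} rests on the fact that a level below the interval's coverage cannot have too many scores beneath it, nor a level above it too few. Chebyshev's inequality turns this into the bound for dependent scores. The rank of one extra score turns it into a single bound for independent scores that implies both of Li's.
\item \textbf{One change of measure for the lower bound.} For Theorem~\ref{thm:lower} we see which side of the true quantile a method favours on uniform scores, and we tilt the law so that this side is wrong. One formula covers every $n$.
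\item \textbf{Stronger conclusions at no cost.} Corollary~\ref{cor:rate} gives the minimax rate under geometric mixing with no logarithm. Theorem~\ref{thm:upper} also gives the rate under polynomial mixing that Li leaves unproved.
\end{enumerate}

Appendix~\ref{app:proofs} contains the complete proofs, and Section~\ref{sec:related} says where their ingredients come from.

\begin{table}[t]
\caption{Each step needs only a second moment, and independent scores need one symmetry besides. The bound that holds on every realization is elementary in both proofs and is not listed.}
\label{tab:tools}
\centering
\small
\begin{tabular}{l>{\raggedright\arraybackslash}p{0.44\linewidth}>{\raggedright\arraybackslash}p{0.27\linewidth}}
\toprule
step & \citet{li2026} & this paper \\
\midrule
mixing scores & alternating blocks, Berbee's coupling, a grid of levels, a maximal inequality from Hoeffding's lemma, a tuned block length & Chebyshev's inequality for one count \\
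\addlinespace
independent scores & Massart's inequality and a Gaussian tail integral for one bound, moments of uniform order statistics for the other & a uniform rank and the variance of one count \\
\addlinespace
lower bound & separation of two quantiles, Kullback--Leibler divergence, the inequality of Bretagnolle and Huber, two sizes of perturbation & the Cauchy--Schwarz inequality on one event \\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup}
\label{sec:setup}

We keep the setting of \citet{li2026}. A fixed forecaster $\hat f$ predicts an outcome $Y_t$ from covariates $X_t$, and the score at time $t$ is $|Y_t-\hat f(X_t)|$. Before seeing $Y_t$, a method picks a threshold $\hat q$ and reports all values within $\hat q$ of the forecast. The target miss rate is $\alpha\in(0,1)$. Throughout we write
\[
\theta=1-\alpha,\qquad h=\min(\alpha,\theta),\qquad r=\max(\alpha,\theta).
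\]

Informally, the law of the scores may change only on dates the method is told, and between those dates distant scores are nearly independent.

\begin{definition}[Announced break class]
\label{def:class}
Announced dates divide time into consecutive cells. Fix $C_\beta>0$, $\rho\in[0,1)$ and $0<f_{\min}\le f_{\max}$. A stream belongs to $\mathcal H$ if each cell meets two conditions. Its scores have a common continuous distribution function $F$, with a density in $[f_{\min},f_{\max}]$ near the $\theta$-quantile. Their $\beta$-mixing coefficients obey $\beta(j)\le C_\beta\rho^j$ for $j\ge1$.
\end{definition}

Here $\beta(j)$ is the largest total variation distance, over $t$, between the joint law of the cell's scores up to $t$ and from $t+j$ on and the product of the two marginal laws. We use only the immediate consequence that two indicators determined by scores $j$ steps apart have covariance at most $\beta(j)$. We do not assume stationarity.

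Intuitively, $F(\hat q)$ is the coverage a threshold delivers under the cell's law, and the gap is its average error.

\begin{definition}[Reliability gap]
\label{def:gap}
Let $\hat q$ be the threshold a method uses after the first $n$ scores $S_1,\ldots,S_n$ of a cell opened by a break. Its reliability gap is $\Delta_n=\E|F(\hat q)-\theta|$, with the expectation over all the data and randomness on which $\hat q$ depends.
\end{definition}

\paragraph{Counting.} We index by completed scores, so our $n$ is the $n_t$ of Li's upper bound and the $M$ of Li's lower bound. We write $\widehat F_n$ for the empirical distribution function of $S_1,\ldots,S_n$ and $D_n=\sup_x|\widehat F_n(x)-F(x)|$.

\subsection{The restart}
\label{sec:restart}

The restarted quantile sets $\hat q=\infty$ while $n$ is below the cutoff $c=\lceil1/\theta\rceil\ge2$. From the cutoff on it interpolates the sorted scores $S_{(1)}\le\cdots\le S_{(n)}$ linearly at position $1+(n-1)\theta=n\theta+\alpha$. With $k=\lfloor n\theta+\alpha\rfloor\in\{1,\ldots,n-1\}$ this gives
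\begin{equation}
S_{(k)}\le\hat q\le S_{(k+1)}\qquad\text{and}\qquad-\alpha\le n\theta-k<\theta,
\label{eq:bracket}
\end{equation}
which is all we need to know about the method.

\section{The rate}
\label{sec:rate}

This section states the two halves of the result. Each theorem gives the bound our argument produces and then the form in which Li states it.

Intuitively, about $nu$ scores should fall below the point of coverage $u$, while about $n\theta$ fall below the threshold. The threshold's coverage can therefore pass a level $u$ far from $\theta$ only if the count at that level is far from its mean.

\begin{theorem}[Upper bounds for the restarted quantile]
\label{thm:upper}
Run the restarted quantile on a cell whose scores share a continuous distribution function $F$. If $n<c$, then $\Delta_n=\alpha$. If $n\ge c$, then under any dependence
\begin{align}
|F(\hat q)-\theta|&\le D_n+\frac rn\quad\text{on every realization},
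\label{eq:path}\\
\Delta_n&\le\frac2{\sqrt n}\Bigl(1+8\sum_{j=1}^{n-1}\beta(j)\Bigr)^{1/2}+\frac rn,
\label{eq:dep}
\end{align}
and for independent scores
\begin{equation}
\Delta_n\le\sqrt{\frac{\alpha\theta}{n+2}}+\frac{2r}{n+1}.
\label{eq:ind}
\end{equation}
In particular, for every $n\ge c$, independent scores satisfy
\begin{equation}
\Delta_n\le\frac{0.8883}{\sqrt n}+\frac rn
\qquad\text{and}\qquad
\Delta_n\le\Bigl(\frac1{2(n+2)}+\frac{8r^2}{(n+1)^2}\Bigr)^{1/2},
\label{eq:li}
\end{equation}
and every cell of $\mathcal H$ satisfies $\Delta_n\le C_0/\sqrt n\le C\log n/\sqrt n$, where $C_0$ and $C$ depend only on $C_\beta$ and $\rho$.
\end{theorem}

The case $n<c$, inequality~\eqref{eq:path} and the last sentence contain all of Theorem~1 of \citet{li2026}. Inequality~\eqref{eq:dep} also reaches beyond the class. If $\beta(j)=O(j^{-a})$ with $0<a<1$, the sum is $O(n^{1-a})$ and so $\Delta_n=O(n^{-a/2})$. Li borrows this exponent from \citet{halkiewicz2026} and lists the missing proof as a limitation.

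Intuitively, on uniform scores any method lands on one particular side of the true quantile at least half the time. A slight tilt of the law makes that side wrong, and $n$ scores are too few to warn the method off it.

\begin{theorem}[Lower bound for every method]
\label{thm:lower}
Let $f_{\min}\le1/2$ and $f_{\max}\ge3/2$. Fix the announced dates, a cell and the forecast that follows $n\ge1$ of its scores. For every method, randomized or not, some stream of $\mathcal H$ with independent scores has
\begin{equation}
\Delta_n\ge\frac{h}{8\sqrt{e(1+nh)}}.
\label{eq:lower}
\end{equation}
In particular, with $c_A=\sqrt{3/8}\,e^{-1/2}/8$, this gap is at least $c_Ah/\sqrt n$ for every $n\ge1$ and at least $c_A\sqrt{h/n}$ for $n\ge3/(2h)$.
\end{theorem}

The last sentence is Theorem~3 of \citet{li2026}. The upper and lower orders now agree under mixing as well as under independence.

\begin{corollary}[Minimax rate over the whole class]
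\label{cor:rate}
Fix $\alpha$, $C_\beta$, $\rho$ and density bounds as in Theorem~\ref{thm:lower}. The minimax reliability gap after $n$ scores is $\Theta(n^{-1/2})$, both over $\mathcal H$ and over its streams of independent scores, and the restarted quantile attains this order.
\end{corollary}

\section{Related work}
\label{sec:related}

\paragraph{Independent scores.} Turning a deviation of a sample quantile into a deviation of a count is classical. \citet{vovk2012} uses binomial counts to bound conformal coverage given the calibration sample, and \citet[Section~2]{duchi2025} gives short proofs from the inequalities of Hoeffding and Bernstein, the latter with the order $\sqrt{\alpha\theta/n}$. The route through Hoeffding's inequality already avoids \citet{massart1990}, but its two-sided tail integrates to the same constant $0.8883$, which is too large for the second bound of \eqref{eq:li}. The exact coverage of an order statistic has a beta law \citep{wilks1941}, whose moments give Li that second bound. Our rank argument is the one behind the marginal guarantee of conformal prediction \citep{vovk2005}, and the probability that an estimated set and an oracle set disagree on an independent test point is a loss used by \citet{he2026}. We condition the rank on a binomial count, so that the argument for the mean of the coverage also bounds its mean absolute error, with no exponential inequality and no beta law.

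\paragraph{Dependent scores.} \citet{oliveira2024} analyse split conformal prediction under $\beta$-mixing through concentration inequalities, and Li uses the coupling of \citet{berbee1979}. \citet{barber2026} avoid blocks, but they bound marginal coverage, in which errors of opposite sign cancel. \citet{ramos2026} write the Wasserstein distance between the law of the coverage and the beta law as an integral of count probabilities over levels. They reach the order $n^{-1/2}$ from a Berry--Esseen bound for the sample quantile, of the kind proved by \citet{lahiri2009}. The closest argument to ours is that of \citet{zhai2026a,zhai2026b}, who study stationary series under functional dependence. They apply Chebyshev's inequality on either side of the target quantile and integrate the resulting tail under a local lower bound on the density. That idea is not new here. We integrate on the scale of coverage and centre at $k/n$, so one integral suffices, with no density, truncation or minimum sample size beyond the cutoff.

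\paragraph{Lower bounds.} The order $n^{-1/2}$ is known to be minimax for coverage given an independent calibration sample \citep{areces2024,duchi2025}. Li's proof follows Le~Cam's two-point method as presented by \citet{tsybakov2009}, and we keep the shape of Li's perturbation. Changing measure by the Cauchy--Schwarz inequality is the device behind the constrained risk inequalities of \citet{brown1996} and \citet{duchi2021}. We choose the sign of the perturbation after the method is fixed. Only one law's gap then needs bounding, and its quantile never has to be located.

\section{Limitations and broader impacts}
\label{sec:limitations}

The constant in \eqref{eq:dep} is too large to yield \eqref{eq:li}, which is why independent scores get their own paragraph of proof. We obtain no bound on $\E D_n$ and no exponential tail, neither of which the theorem asserts. We do not show that $n^{-a/2}$ is optimal under polynomial mixing. Li also proves a separate rate for the miss rate of restarted adaptive conformal inference over a finished period. Its proof is already a single telescoping sum, due to \citet{gibbs2021}, and we leave it as it is.

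\paragraph{Broader impacts.} The method is unchanged, so the practical effect of this paper is a tighter guarantee that is easier to check. The guarantee still assumes that the scores keep one law between announced dates, and it gives no protection against a break that nobody announced.

\section{Conclusion}
\label{sec:conclusion}

The minimax rate of the restarted quantile is a statement about second moments. The variance of a count bounds the gap from above, and the second moment of a likelihood ratio bounds it from below. Working one level at a time removes the empirical process from the proof and the logarithm from the result.

\begin{thebibliography}{99}

\bibitem[Areces et~al.(2024)]{areces2024}
F.~Areces, C.~Cheng, J.~Duchi, and R.~Kuditipudi.
Two fundamental limits for uncertainty quantification in predictive inference.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Barber and Pananjady(2026)]{barber2026}
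R.~F. Barber and A.~Pananjady.
Predictive inference for time series: why is split conformal effective despite temporal dependence?
In \emph{Algorithmic Learning Theory}, 2026. arXiv:2510.02471.

\bibitem[Berbee(1979)]{berbee1979}
H.~C.~P. Berbee.
\emph{Random Walks with Stationary Increments and Renewal Theory}.
Mathematisch Centrum, Amsterdam, 1979.

\bibitem[Brown and Low(1996)]{brown1996}
L.~D. Brown and M.~G. Low.
A constrained risk inequality with applications to nonparametric functional estimation.
\emph{Annals of Statistics}, 24(6):2524--2535, 1996.

\bibitem[Duchi(2025)]{duchi2025}
J.~C. Duchi.
A few observations on sample-conditional coverage in conformal prediction.
arXiv:2503.00220, 2025.

\bibitem[Duchi and Ruan(2021)]{duchi2021}
J.~C. Duchi and F.~Ruan.
A constrained risk inequality for general losses.
In \emph{Artificial Intelligence and Statistics}, pages 802--810, 2021.

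\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~Cand\`es.
Adaptive conformal inference under distribution shift.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Halkiewicz(2026)]{halkiewicz2026}
S.~M.~S. Halkiewicz.
Rolling-origin conformal prediction under local stationarity and weak dependence.
arXiv:2605.08422, 2026.

\bibitem[He and Yang(2026)]{he2026}
S.~He and Y.~Yang.
Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates.
arXiv:2611.12004, 2026.

\bibitem[Lahiri and Sun(2009)]{lahiri2009}
S.~N. Lahiri and S.~Sun.
A Berry--Esseen theorem for sample quantiles under weak dependence.
\emph{Annals of Applied Probability}, 19(1):108--126, 2009.

\bibitem[Li(2026)]{li2026}
K.~Li.
Announced breaks separate conformal reliability from frequency calibration.
arXiv:2610.23917, 2026.

\bibitem[Massart(1990)]{massart1990}
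P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[Oliveira et~al.(2024)]{oliveira2024}
R.~I. Oliveira, P.~Orenstein, T.~Ramos, and J.~V. Romano.
Split conformal prediction and non-exchangeable data.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Ramos et~al.(2026)]{ramos2026}
T.~R. Ramos, H.~Graziadei, and L.~M.~C. Cabezas.
Conformal prediction via transported beta laws.
arXiv:2605.19024, 2026.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Vovk(2012)]{vovk2012}
V.~Vovk.
Conditional validity of inductive conformal predictors.
In \emph{Asian Conference on Machine Learning}, pages 475--490, 2012.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
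Springer, 2005.

\bibitem[Wilks(1941)]{wilks1941}
S.~S. Wilks.
Determination of sample sizes for setting tolerance limits.
\emph{Annals of Mathematical Statistics}, 12(1):91--96, 1941.

\bibitem[Zhai et~al.(2026a)]{zhai2026a}
P.~S. Zhai, M.~Cheng, and W.~B. Wu.
Conformal coverage of time series: validity and inference.
arXiv:2609.33868, 2026.

\bibitem[Zhai et~al.(2026b)]{zhai2026b}
P.~S. Zhai, M.~Cheng, and W.~B. Wu.
Valid and efficient split conformal regression for time series.
arXiv:2609.33866, 2026.

\end{thebibliography}

\appendix

\section{Full proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

For $n<c$ we have $F(\hat q)=1$, so $\Delta_n=\alpha$. Now let $n\ge c$.

\paragraph{The count.}
Put $U_i=F(S_i)$, which is uniform on $[0,1]$ because $F$ is continuous. Let $V=F(\hat q)$ and $N(u)=\#\{1\le i\le n:U_i\le u\}$. By \eqref{eq:bracket}, $U_{(k)}\le V\le U_{(k+1)}$, so with or without ties
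\begin{equation}
N(u)\le k\ \text{ for }u<V,\qquad N(u)\ge k\ \text{ for }u>V.
\label{eq:count}
\end{equation}

\paragraph{Any dependence.}
Let $p=k/n$, so $|p-\theta|\le r/n$ by \eqref{eq:bracket}, and let $J$ be the open interval with ends $p$ and $V$. By \eqref{eq:count}, if $p<u<V$ then $N(u)/n\le p<u$, and if $V<u<p$ then $u<p\le N(u)/n$. Hence
\begin{equation}
|u-p|\le|N(u)/n-u|\qquad\text{for every }u\in J.
\label{eq:between}
\end{equation}
The right side equals $|\widehat F_n(x)-F(x)|$ at the largest $x$ with $F(x)=u$, so it is at most $D_n$. Thus $|V-p|\le D_n$, which gives \eqref{eq:path}.

For fixed $u$, the average $N(u)/n$ of $n$ indicators has mean $u$ and variance at most
\[
\sigma^2:=\frac1n\Bigl(\frac14+2\sum_{j=1}^{n-1}\beta(j)\Bigr).
\]
Since $|V-p|$ is the length of $J$, inequality~\eqref{eq:between} and Chebyshev's inequality give
\[
\E|V-p|=\int_0^1\Prob(u\in J)\,du\le\int_{-\infty}^{\infty}\min\Bigl(1,\frac{\sigma^2}{(u-p)^2}\Bigr)\,du=4\sigma .
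\]
Adding $r/n$ gives \eqref{eq:dep}.

\paragraph{Independent scores.}
Draw one more independent uniform variable $U_0$. Then $\Delta_n$ is the probability that $U_0$ falls strictly between $\theta$ and $V$. The values $U_0,\ldots,U_n$ are almost surely distinct. Let $R=N(U_0)+1$ be the rank of $U_0$ among them, and let $K$ be the number of them that are at most $\theta$. By \eqref{eq:count},
\[
\theta<U_0<V\ \Longrightarrow\ K<R\le k+1,
\qquad
V<U_0<\theta\ \Longrightarrow\ k<R\le K.
\]
These conditions allow $k+1-K$ ranks if $K\le k$ and $K-k$ ranks otherwise, that is $|Z|+\frac12$ ranks, where $Z=K-k-\frac12$. Permuting $U_0,\ldots,U_n$ changes neither their joint law nor $K$, so given $K$ the rank $R$ is uniform on $\{1,\ldots,n+1\}$. Therefore
\[
\Delta_n\le\frac{\E|Z|+1/2}{n+1}.
\]
The count $K$ is binomial with mean $(n+1)\theta$ and variance $(n+1)\alpha\theta$. By \eqref{eq:bracket}, $\frac12-2\alpha\le\E Z<2\theta-\frac12$, so $|\E Z|\le b:=2r-\frac12$. Hence
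\[
\E Z^2\le(n+1)\alpha\theta+b^2\le\bigl(\sqrt{n\alpha\theta}+b\bigr)^2,
\]
where the last step uses $2b\ge1$ and $\sqrt{n\alpha\theta}\ge\alpha\theta$. So $\Delta_n\le(\sqrt{n\alpha\theta}+2r)/(n+1)$, and $n(n+2)\le(n+1)^2$ gives \eqref{eq:ind}.

\paragraph{The stated constants.}
Use $\alpha\theta\le1/4$ in \eqref{eq:ind}. The second bound of \eqref{eq:li} then follows from $(x+y)^2\le2x^2+2y^2$. The first follows from $r\le1$,
\[
\frac2{n+1}\le\frac1n+\frac1{n+2}\le\frac1n+\frac1{\sqrt{8n}}
\qquad\text{and}\qquad
\frac12+\frac1{\sqrt8}<0.8883 .
\]
On $\mathcal H$, inequality~\eqref{eq:dep} gives $C_0=1+2\sqrt{1+8C_\beta\rho/(1-\rho)}$, and $C=C_0/\log2$ works because $n\ge2$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{The tilt.}
Take constant covariates and let each outcome be the forecast plus its score, so the method sees nothing but past scores and its own independent randomness. Under $\Prob_0$ let all scores be independent and uniform on $[0,1]$. Choose $\varepsilon\in\{-1,1\}$ so that the event $A=\{\varepsilon(\hat q-\theta)\ge0\}$ has $\Prob_0(A)\ge1/2$, and put $\delta=1/(2\sqrt{1+nh})\le1/2$. Define $\Prob_1$ like $\Prob_0$, except that the scores of the given cell have density
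\[
g=1+\varepsilon\delta\bigl(\mathbf 1_{(\theta-h,\theta]}-\mathbf 1_{(\theta,\theta+h]}\bigr)\quad\text{on }[0,1].
\]
Both intervals lie in $[0,1]$ and $1/2\le g\le3/2$, so this stream belongs to $\mathcal H$. The cell's distribution function is nondecreasing with $F(\theta)=\theta+\varepsilon\delta h$, so $|F(\hat q)-\theta|\ge\delta h$ on $A$.

\paragraph{The change of measure.}
The likelihood ratio of everything the method has seen is $L=\prod_{i=1}^ng(S_i)$, and
\[
\E_0L^{-1}=\Bigl(\int_0^1\frac1g\Bigr)^n=\Bigl(1+\frac{2h\delta^2}{1-\delta^2}\Bigr)^n=\Bigl(1+\frac{2h}{3+4nh}\Bigr)^n\le\sqrt e .
\]
The Cauchy--Schwarz inequality gives
\[
\tfrac14\le\Prob_0(A)^2\le\E_0[\mathbf 1_AL]\;\E_0L^{-1}\le\sqrt e\;\Prob_1(A).
\]
Under $\Prob_1$ we therefore have $\Delta_n\ge\delta h\,\Prob_1(A)\ge\delta h/(4\sqrt e)$, which is \eqref{eq:lower}. The two stated forms follow because $1+nh\le\frac83n$ for every $n\ge1$, and $1+nh\le\frac83nh$ when $nh\ge3/2$.
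\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
\label{app:corollary}

For $n\ge c$, Theorem~\ref{thm:upper} bounds the restarted quantile's gap by $C_0/\sqrt n$ on all of $\mathcal H$. Theorem~\ref{thm:lower} gives every method a gap of at least $c_Ah/\sqrt n$ on some stream of $\mathcal H$ with independent scores. Both minimax gaps lie between these two bounds.
\hfill$\square$

\end{document}
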